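\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\Ll}{L_{\mathrm{loss}}}

\begin{document}

\title{Bounding the Estimation Error of Learning Precoding Policy without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter sharing helps a deep neural network (DNN) learn a precoding policy from few samples. Zhao, Guo and Yang explained this by an estimation error bound for a graph neural network, convolutional networks and fully connected networks. Their proof, like the shorter known proofs of such bounds, rests on covering numbers and chaining. In this paper, we give a proof that uses neither. We take the two parameter vectors at which a H\"older quotient is largest, and observe that the increments remain large on two small balls near them. This bounds a supremum over all networks by a single moment of a sum of random signs. One argument serves all the architectures, and McDiarmid's inequality is the only non-elementary result quoted. We show by an example that the printed bound needs two corrections: the utility has to be bounded, and the Lipschitz constant of the loss belongs in the numerator. We prove the corrected bound with the same leading constant and a smaller confidence term. The same proof improves its fourth-root dependence on the weight norms to a logarithmic one.
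\end{abstract}

\section{Introduction}

Precoding lets a multi-antenna base station serve several users at once. Since numerical optimization of the precoding matrix is slow, DNNs are trained to output it directly from the channel matrix. The cost then moves to training, and depends strongly on the architecture.

Zhao, Guo and Yang \cite{zhao} compared a graph neural network that updates edge representations (EdgeGNN), circular and linear convolutional neural networks (CCNN and LCNN), and the fully connected neural network (FNN). Their main theorem \cite[Proposition 2]{zhao} bounds the estimation error of each DNN in terms of its norms and its number of free parameters. It is the theoretical support for the low sample complexity of the EdgeGNN, and its proof is the subject of this paper.

\subsection{Related Works}

The \textit{layer-wise covering} approach is taken in \cite{zhao}, following Lin and Zhang \cite{lin} and Bartlett, Foster and Telgarsky \cite{bartlett}. A packing argument covers a ball of parameters. For each architecture, this cover is turned into a cover of the outputs of one layer. The layers are combined by induction, and Dudley's entropy integral, which is proved by chaining, bounds the Rademacher complexity. Symmetrization and concentration finish the proof.

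The \textit{Lipschitz parameterization} approach of Long and Sedghi \cite{long} is the simplest earlier one that we know. The loss is shown to be Lipschitz in the weights, so that only one ball has to be covered. Recent analyses of graph neural networks also proceed in this way \cite{chen,keriven}. The passage from covers to an error bound still needs chaining, which enters \cite{long} through Dudley's integral and an inequality of Gin\'e and Guillou. The bounds in \cite{long} assume bounded inputs and have unspecified constants. A union bound over a single cover avoids chaining, but costs a factor $\sqrt{\ln M}$ for $M$ samples. It therefore does not give the bound of \cite{zhao}, which is $\mathcal{O}(M^{-1/2})$ for bounded channels.

\textit{Sobolev-type inequalities} bound the oscillation of a function by an integral of its increments. Their use for random processes is classical, see Garsia, Rodemich and Rumsey \cite{grr} and, for general metric spaces, Bednorz \cite{bednorz}. Our Lemma~\ref{lem} is a form of this known inequality, also called the fractional Morrey inequality, for which a different elementary proof is given in \cite{brasco}. Points that maximize a H\"older quotient appear in the study of its classical extremals \cite{hynd}, and absorbing a H\"older seminorm is a familiar device in regularity theory. We claim neither the inequality nor these devices as new. What we supply is a proof of a few lines, with a constant independent of the dimension and the norm, and its use in place of the whole covering argument.

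\subsection{Motivations and Contributions}

The bound in \cite{zhao} is essentially a parameter count, so one expects a direct reason for it. We ask two questions: (Q1) in which form is the bound true, and (Q2) how does the number of parameters enter, if nothing is covered?

Our contributions are the following.
\begin{itemize}
\item To settle the statement, we give one example showing that the printed bound needs two corrections. Both restore features of the results from which it was derived.
\item To prove the corrected bound, we keep the first step of \cite{long} (Lipschitz dependence on the weights) and the usual last step (symmetrization and concentration). Everything in between, namely the covers, the maximal inequality for finite sets, the chaining and the entropy integral, is replaced by one extremal pair and one moment.
\end{itemize}

Section II describes the DNNs. Section III states and discusses the results, and Section IV concludes. All proofs are given in full in the appendices.

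Notations: $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_\sigma$ is the spectral norm. $\varepsilon_1,\varepsilon_2,\ldots$ are independent uniform signs, independent of all other variables.

\section{EdgeGNN and CNNs for Learning Precoding Policy}

In this section, we recall the model of \cite{zhao} and isolate the one property of the architectures that we use.

\subsection{Precoding Policy}

A base station with $N$ antennas serves $K$ users. A policy $f$ maps the random channel matrix $\bH\in\mathbb{C}^{K\times N}$ to a precoding matrix $\bV\in\mathbb{C}^{K\times N}$. Its quality is measured by a utility $U(\bH,\bV)$, and the loss is $-U$. We identify these matrices with the vectors of their real and imaginary parts, which preserves norms.

\subsection{Structure of Weight Matrices}

A DNN with weights $\theta=(\bW^{(1)},\ldots,\bW^{(L)})$ computes $f_\theta(\bH)=\bz^{(L)}$, where
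\begin{equation}\label{eq_net}
\bz^{(0)}=\bH,\qquad \bz^{(l)}=\phi^{(l)}\big(\bW^{(l)}\bz^{(l-1)}\big)\in\mathbb{R}^{KNC_l},
\end{equation}
and $C_0=C_L=2$. The vector $\bz^{(l)}$ has a block $\bz^{(l)}_{k,n}\in\mathbb{R}^{C_l}$ for each user $k$ and antenna $n$.

In the EdgeGNN, each layer has three trainable matrices $\mathbf{O},\mathbf{P},\mathbf{Q}\in\mathbb{R}^{C_l\times C_{l-1}}$, and
\[
(\bW^{(l)}\bz)_{k,n}=\mathbf{O}\bz_{k,n}+\mathbf{P}\sum_{n'}\bz_{k,n'}+\mathbf{Q}\sum_{k'}\bz_{k',n}.
\]
In the CCNN and LCNN, $\bW^{(l)}$ is a convolution with $C_l$ kernels of size $H_{\mathrm{conv}}\times W_{\mathrm{conv}}\times C_{l-1}$, with circular and zero padding, respectively. In the FNN, $\bW^{(l)}$ is arbitrary. In each case, $\bW^{(l)}$ ranges over a \emph{linear space} $\mathcal{W}_l$, whose dimension $p_l\ge1$ satisfies
\begin{equation}\label{eq_dim}
p_l\le
\begin{cases}
3C_{l-1}C_l & \text{for the EdgeGNN},\\
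H_{\mathrm{conv}}W_{\mathrm{conv}}C_{l-1}C_l & \text{for the CCNN and LCNN},\\
K^2N^2C_{l-1}C_l & \text{for the FNN}.
\end{cases}
\end{equation}
We write $p=\sum_{l=1}^Lp_l$ for the number of free parameters.

\section{Understanding the Estimation Error}

In this section, we first fix the statement to be proved, and then present the lemma from which it follows.

\subsection{Preliminary}

The training set $\widetilde{\bH}$ consists of independent copies $\bH_1,\ldots,\bH_M$ of $\bH$, and $\|\widetilde{\bH}\|^2=\sum_m\|\bH_m\|^2$. The average and empirical utilities are
\[
\cR(f)=\E\,U(\bH,f(\bH)),\qquad \hR(f)=\frac1M\sum_{m=1}^MU(\bH_m,f(\bH_m)).
\]
Over a fixed hypothesis space, let $\hat f^\star$ maximize $\cR$ and let the learned policy $\hat f$ maximize $\hR$. As in \cite[Appendix B]{zhao}, only $\hR(\hat f)\ge\hR(\hat f^\star)$ is used. The \textit{estimation error} is $\cR(\hat f^\star)-\cR(\hat f)$.

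We assume the following conditions from \cite{zhao}, with positive constants.
\begin{itemize}
\item[(i)] $\phi^{(l)}$ is $L_\phi^{(l)}$-Lipschitz and $\phi^{(l)}(0)=0$.
\item[(ii)] $U$ is measurable, and $U(\bH,\cdot)$ is $\Ll$-Lipschitz for every $\bH$.
\item[(iii)] $\|\bW^{(l)}\|_\sigma\le s_l$ throughout the hypothesis space.
\item[(iv)] $\|\bW^{(l)}\|\le a_l$ throughout the hypothesis space.
\end{itemize}
In \cite{zhao}, condition (iv) comes with stronger bounds on the blocks of $\bW^{(l)}$, which we do not need. The architecture enters through
\begin{gather*}
R_{\mathrm{G}}=\sum_{l=1}^L9\sqrt3\,C_{l-1}^2C_l^2\frac{a_l}{s_l},\qquad
R_{\mathrm{C}}=\sum_{l=1}^LH_{\mathrm{conv}}^2W_{\mathrm{conv}}^2C_{l-1}^2C_l^2\frac{a_l}{s_l},\qquad
R_{\mathrm{F}}=\sum_{l=1}^LK^4N^4C_{l-1}^2C_l^2\frac{a_l}{s_l},
\end{gather*}
for the EdgeGNN, the CNNs and the FNN, respectively. Let $R$ be the one that applies. By \eqref{eq_dim},
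\begin{equation}\label{eq_R}
\sum_{l=1}^Lp_l^2\,\frac{a_l}{s_l}\le R.
\end{equation}

\subsection{In Which Form is the Bound True?}

Proposition 2 of \cite{zhao} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq_target}
\cR(\hat f^\star)-\cR(\hat f)\le64M^{-\frac58}\left(\frac{4L^2\|\widetilde{\bH}\|\big(\prod_{l=1}^LL_\phi^{(l)}s_l\big)R}{\eta}\right)^{\frac14}+6\sqrt{\frac{\ln(1/\delta)}{2M}},
\end{equation}
where $\eta$ is printed as $\Ll$. The derivation quotes results of \cite{bartlett,lin} on the ramp loss with margin $\eta$. That loss takes values in $[0,1]$ and is $(2/\eta)$-Lipschitz. The statement supported by these results is thus \eqref{eq_target} with $\eta=2/\Ll$, under the further condition
\begin{itemize}
\item[(v)] $U$ takes values in an interval of length one.
\end{itemize}
Neither correction can be omitted.

\begin{proposition}\label{prop_false}
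For every $\delta\in(0,1)$, the bound \eqref{eq_target} with $\eta=\Ll$ can fail with probability one under (i)--(v). Under (i)--(iv) alone, it can fail with probability one for both $\eta=\Ll$ and $\eta=2/\Ll$.
\end{proposition}
\begin{proof}
The example is given in Appendix~\ref{app_false}.
\end{proof}

The answer to Q1 is therefore \eqref{eq_target} with $\eta=2/\Ll$ under (i)--(v), which we prove next. When $\Ll\le\sqrt2$, it implies the inequality exactly as printed.

\subsection{Why are Covering Numbers Unnecessary?}

The following deterministic lemma bounds the maximum of a function by its increment between two random points.

\begin{lemma}[\textbf{Two random points}]\label{lem}
Let $\Theta$ be the closed unit ball of a norm $\|\cdot\|_\Theta$ on $\mathbb{R}^p$, and let $d(x,y)=\|x-y\|_\Theta/2$. Let $0<\alpha\le1/2$ and $q=2p/\alpha$. Then every Lipschitz function $X:\Theta\to\mathbb{R}$ satisfies
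\begin{equation}\label{eq_lem}
\max_{\theta\in\Theta}X(\theta)-X(0)\le8\left(\E_{u,v}\left|\frac{X(u)-X(v)}{d(u,v)^{2\alpha}}\right|^q\right)^{1/q},
\end{equation}
where $u$ and $v$ are independent and uniform on $\Theta$.
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app_lem}.
\end{proof}

We apply the lemma to $X(\theta)=\sum_m\varepsilon_mU(\bH_m,f_\theta(\bH_m))$. Since $u$ and $v$ do not depend on the signs, the right-hand side is controlled by the $q$th moment of an ordinary sum of random signs. This gives the main result.

\begin{proposition}\label{prop_main}
Assume (i)--(v) and let $\delta\in(0,1)$. Put
\[
b_l=\min(s_l,a_l),\qquad \Lambda=2L\Ll\frac{\|\widetilde{\bH}\|}{\sqrt M}\prod_{l=1}^LL_\phi^{(l)}b_l.
\]
With probability at least $1-\delta$, simultaneously for all integers $r\ge1$,
\begin{equation}\label{eq_main}
\cR(\hat f^\star)-\cR(\hat f)\le32\,\Lambda^{1/r}\sqrt{\frac{rp}{M}}+4\sqrt{\frac{\ln(1/\delta)}{2M}}.
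\end{equation}
The case $r=4$ implies \eqref{eq_target} with $\eta=2/\Ll$, and with $4$ in place of $6$, for the EdgeGNN, CCNN, LCNN and FNN.
\end{proposition}
\begin{proof}
The derivation is given in Appendix~\ref{app_main}.
\end{proof}

No boundedness or moment condition is imposed on the channels. For equal widths and equal $\Lambda$, the number of samples that brings the first term of \eqref{eq_main} to a given level is proportional to $p$. By \eqref{eq_dim}, it is at least $K^2N^2/3$ times larger for the FNN than for the EdgeGNN, in agreement with the comparison of bounds in \cite{zhao}.

The answer to Q2 is that shrinking the parameter ball by a factor $t$ multiplies its volume by $t^p$. A moment of order proportional to $p$ compensates for this loss, and that moment costs a factor $\sqrt p$.

\subsection{Extension of the Analysis to Other Settings}

If $\Lambda>1$, the choice $r=\lceil2\ln\Lambda\rceil$ bounds the first term of \eqref{eq_main} by $32\sqrt{e\,p\lceil2\ln\Lambda\rceil/M}$. This is the logarithmic dependence found in \cite{long}, here with an explicit constant and for unbounded inputs.

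The proof of \eqref{eq_main} uses only that each $\mathcal{W}_l$ is a linear space. Hence it applies to every linear parameter sharing scheme, and to DNNs that mix convolutional and fully connected layers. A utility with values in an interval of length $B$ is handled by applying the result to $U/B$. An unbounded utility, such as the sum rate over Rayleigh channels, has to be truncated before (v) can hold.

\section{Conclusion}

In this paper, we corrected the estimation error bound of Zhao, Guo and Yang and proved it without covering numbers or chaining. An extremal pair of parameter vectors reduces the supremum over the hypothesis space to one moment, and the architecture enters only through the dimension of its weight space. Like the original, the result is an upper bound for test samples drawn from the training distribution, and does not address the approximation error.

\begin{thebibliography}{11}

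\bibitem{zhao}
B.~Zhao, J.~Guo, and C.~Yang, ``Understanding the performance of learning precoding policy with GNN and CNNs,'' \emph{arXiv:2211.14775}, 2022.

\bibitem{lin}
S.~Lin and J.~Zhang, ``Generalization bounds for convolutional neural networks,'' \emph{arXiv:1910.01487}, 2019.

\bibitem{bartlett}
P.~Bartlett, D.~Foster, and M.~Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' \emph{NeurIPS}, 2017.

\bibitem{long}
P.~M. Long and H.~Sedghi, ``Generalization bounds for deep convolutional neural networks,'' \emph{ICLR}, 2020.

\bibitem{chen}
J.~Chen, C.~Donnat, O.~Klopp, and J.~Schmidt-Hieber, ``Semi-supervised learning on graphs using graph neural networks,'' \emph{arXiv:2602.17115}, 2026.

\bibitem{keriven}
N.~Keriven and Y.~Viegas, ``A theory of inductive node-level generalization from a single large graph,'' \emph{arXiv:2611.30937}, 2026.

\bibitem{grr}
A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., ``A real variable lemma and the continuity of paths of some Gaussian processes,'' \emph{Indiana Univ. Math. J.}, vol.~20, pp. 565--578, 1970.

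\bibitem{bednorz}
W.~Bednorz, ``A theorem on majorizing measures,'' \emph{Ann. Probab.}, vol.~34, 2006.

\bibitem{brasco}
L.~Brasco, F.~Prinari, and F.~Sk, ``On Morrey's inequality in Sobolev-Slobodecki\u{\i} spaces,'' \emph{arXiv:2309.06058}, 2023.

\bibitem{hynd}
R.~Hynd and F.~Seuffert, ``Extremal functions for Morrey's inequality,'' \emph{arXiv:1810.04393}, 2018.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp. 148--188.

\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop_false}}\label{app_false}

Take $K=1$, $N=2M$, and a one-layer FNN with identity activation, $s_1=1$ and $a_1=\sqrt{2N}$. For $B,c>0$, let $\bH$ be $c$ times a uniformly chosen standard basis vector of $\mathbb{C}^{1\times N}$, and let
\[
U(\bH,\bV)=B\max\{0,\,1-\|\bV-\bH\|/c\}.
\]
Then $\Ll=B/c$ and $\|\widetilde{\bH}\|=c\sqrt M$. The identity matrix has the largest possible average utility $B$. The orthogonal projection onto the real span of the training samples satisfies (iii) and (iv) and has empirical utility $B$, so we may take it as $\hat f$. It has utility zero on every unseen channel, and at least half of the channels are unseen. The estimation error is thus always at least $B/2$.

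For the first claim, fix $B=1$ and $M>72\ln(1/\delta)$. The second term of \eqref{eq_target} is below $1/2$, and the first term with $\eta=\Ll$ tends to zero as $c\to0$. For the second claim, fix $c$ and $M$ and let $B\to\infty$. With either value of $\eta$, the right-hand side of \eqref{eq_target} is $\mathcal{O}(B^{1/4})$. \hfill$\square$

\section{Proof of Lemma~\ref{lem}}\label{app_lem}

We may assume that $X$ is not constant. The quotient $|X(x)-X(y)|/d(x,y)^\alpha$, set to zero when $x=y$, is continuous on $\Theta\times\Theta$ because $X$ is Lipschitz. Let it attain its maximum $A>0$ at $(x,y)$. Put $\rho=d(x,y)\in(0,1]$ and define $t$ by $t^\alpha=\rho^\alpha/4$, so that $t\le\rho/16$.

The sets $(1-t)x+t\Theta$ and $(1-t)y+t\Theta$ lie in $\Theta$ by convexity. Hence, with probability $t^{2p}$, the point $u$ falls in the first and $v$ in the second. Since $\Theta$ has $d$-diameter one, on this event $d(u,x)\le t$ and $d(v,y)\le t$. The triangle inequality and the maximality of $A$ then give
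\[
|X(u)-X(v)|\ge A\rho^\alpha-2At^\alpha=\frac{A\rho^\alpha}{2},\qquad d(u,v)\le\rho+2t\le\sqrt2\,\rho.
\]
As $t^{2p/q}=t^\alpha=\rho^\alpha/4$, the right-hand side of \eqref{eq_lem} is at least
\[
8\cdot\frac{\rho^\alpha}{4}\cdot\frac{A\rho^\alpha/2}{2^\alpha\rho^{2\alpha}}=2^{-\alpha}A.
\]
The left-hand side is at most $2^{-\alpha}A$, because $d(\theta,0)\le1/2$ on $\Theta$. \hfill$\square$

\section{Proof of Proposition~\ref{prop_main}}\label{app_main}

Give $\mathcal{W}_1\times\cdots\times\mathcal{W}_L\cong\mathbb{R}^p$ the norm $\|\theta\|_\Theta=\max_l\|\bW^{(l)}\|_\sigma/b_l$, and let $\Theta$ and $d$ be as in Lemma~\ref{lem}. Since $\|\bW\|_\sigma\le\|\bW\|$, conditions (iii) and (iv) place all weights of the hypothesis space in $\Theta$. Write $g_\theta(\bH)=U(\bH,f_\theta(\bH))$ and
\[
X(\theta)=\sum_{m=1}^M\varepsilon_mg_\theta(\bH_m),\qquad \mathfrak{R}=\frac1M\E_\varepsilon\max_{\theta\in\Theta}X(\theta).
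\]

\textit{1) Dependence on the weights.} This step is the perturbation argument of \cite{long}. Let $B_l=\|\bH\|\prod_{j\le l}L_\phi^{(j)}b_j$. By (i) and \eqref{eq_net}, $\|\bz^{(l)}\|\le B_l$ for all weights in $\Theta$. For $u,v\in\Theta$, the $l$th weight matrices differ by at most $2b_ld(u,v)$ in spectral norm. The distance $\Delta_l$ between the two outputs of layer $l$ therefore satisfies
\[
\Delta_0=0,\qquad \Delta_l\le L_\phi^{(l)}b_l\big(\Delta_{l-1}+2d(u,v)B_{l-1}\big),
\]
and so $\Delta_l\le2lB_ld(u,v)$. Put $\lambda(\bH)=2L\Ll B_L$, so that $\frac1M\sum_m\lambda(\bH_m)^2=\Lambda^2$. By (ii) and (v),
\begin{equation}\label{eq_holder}
|g_u(\bH)-g_v(\bH)|\le\min\{1,\lambda(\bH)d(u,v)\}\le\big(\lambda(\bH)d(u,v)\big)^{1/r}.
\end{equation}
In particular, $X$ is Lipschitz, and all maxima over $\Theta$ in this proof are attained and measurable.

\textit{2) One moment.} Take $\alpha=1/(2r)$, so that $q=4rp$ is an even integer. For fixed $u\ne v$, \eqref{eq_holder} shows that the quotient in \eqref{eq_lem} equals $\sum_m\varepsilon_mc_m$ with $|c_m|\le\lambda(\bH_m)^{1/r}$. By concavity of $z\mapsto z^{1/r}$, we have $\sum_mc_m^2\le M\Lambda^{2/r}$.

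When $\E_\varepsilon(\sum_m\varepsilon_mc_m)^q$ is expanded, only the terms with all exponents even survive. They do not decrease if the signs are replaced by independent standard Gaussians. This yields Khintchine's bound
\[
\E_\varepsilon\Big(\sum_m\varepsilon_mc_m\Big)^q\le(q-1)!!\,\Big(\sum_mc_m^2\Big)^{q/2}\le\big(qM\Lambda^{2/r}\big)^{q/2}.
\]
Now take $\E_\varepsilon$ in \eqref{eq_lem}. Using $\E_\varepsilon X(0)=0$, and moving $\E_\varepsilon$ inside the $q$th root by Jensen's inequality, we get $M\mathfrak{R}\le8\sqrt{qM}\,\Lambda^{1/r}$. Thus, for every training set and every $r$,
\begin{equation}\label{eq_rad}
2\mathfrak{R}\le32\,\Lambda^{1/r}\sqrt{rp/M}.
\end{equation}

\textit{3) Symmetrization and concentration.} This step is standard. Let $Z(\theta)=\hR(f_\theta)-\cR(f_\theta)$, and let $\theta^\star$ be the weights of $\hat f^\star$. Since $\hR(\hat f)\ge\hR(\hat f^\star)$,
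\[
\cR(\hat f^\star)-\cR(\hat f)\le\Phi\triangleq\max_{\theta\in\Theta}Z(\theta)-Z(\theta^\star).
\]
Let $\bH_1',\ldots,\bH_M'$ be an independent copy of the training set. We have $\E Z(\theta^\star)=0$, and exchanging $\bH_m$ with $\bH_m'$ preserves the joint distribution. Hence
\[
\E\Phi\le\E\max_\theta\frac1M\sum_m\big(g_\theta(\bH_m)-g_\theta(\bH_m')\big)
=\E\max_\theta\frac1M\sum_m\varepsilon_m\big(g_\theta(\bH_m)-g_\theta(\bH_m')\big)\le2\,\E\mathfrak{R}.
\]
McDiarmid's inequality \cite{mcdiarmid} states that if a function $F$ of $M$ independent variables changes by at most $c$ when any one variable is replaced, then $F\le\E F+c\sqrt{M\ln(1/\delta)/2}$ with probability at least $1-\delta$. By (v), replacing one sample changes $\Phi$ by at most $2/M$ and $\mathfrak{R}$ by at most $1/M$. Taking $F=\Phi-2\mathfrak{R}$ and $c=4/M$, we obtain
\[
\Phi\le2\mathfrak{R}+4\sqrt{\frac{\ln(1/\delta)}{2M}}
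\]
with probability at least $1-\delta$. Together with \eqref{eq_rad}, this proves \eqref{eq_main}.

\textit{4) The case $r=4$.} The first term of \eqref{eq_main} now equals
\[
64M^{-\frac58}\Big(2L\Ll\|\widetilde{\bH}\|\,p^2\prod_{l=1}^LL_\phi^{(l)}b_l\Big)^{\frac14}.
\]
We have $p^2\le L\sum_lp_l^2$ by the Cauchy--Schwarz inequality, and $\prod_jb_j\le(a_l/s_l)\prod_js_j$ for each $l$. By \eqref{eq_R}, it follows that $p^2\prod_jb_j\le LR\prod_js_j$. Since $2\Ll=4/\eta$, this gives \eqref{eq_target}. \hfill$\square$

\end{document}
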